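\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bigO}{\mathcal O}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hl}{\underline h}
\newcommand{\hu}{\overline h}

\title{Finite-Time Convergence Rate of the Incremental Newton Method\\ with Stepsize $R/k$: Dimension One versus Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The incremental Newton (IN) method minimizes a finite sum by cycling through its terms and scaling each gradient with the average of the Hessians seen so far. G\"urb\"uzbalaban, Ozdaglar and Parrilo showed that with stepsize $R/k$, $R>1$, its asymptotic rate is $\bigO(1/k)$ without any tuning of $R$ to the strong convexity constant. We determine how far this extends to finite $k$ when the components are strongly convex with Lipschitz gradients and Hessians. For every condition number $\kappa$ above a constant multiple of $R$, we construct a smooth problem in the plane on which IN needs more than $e^{\kappa/(18R)}$ steps to reduce the distance to the solution by a factor of six. Its third derivatives are only polynomial in $\kappa$ and in the relative size of the initial Hessian estimate. The iterates follow a logarithmic spiral along which the objective has a narrow crease. We complement this with two upper bounds, which assume a sufficiently large initial Hessian estimate. In every dimension $n\ge2$, the best constant in a bound $C/k$ grows with the Hessian Lipschitz constant like a power of degree $\Theta(\kappa/R)$, so the lower bound has the right order. In dimension one, this constant is polynomial in all parameters, with a degree independent of $\kappa$ and $R$. We also show by example that IN can fail to converge, with bounded iterates, if the components are convex and only their sum is strongly convex.
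\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ f(x)=\sum_{i=1}^m f_i(x),
\end{equation}
where the component functions $f_i$ are smooth and convex and $f$ has a unique minimizer $x^*$. Problems of this form include regularized regression and optimization over networks. When $m$ is large, one often uses methods that look at a single component in each step.

The \emph{incremental gradient (IG) method} takes a gradient step on $f_1,\dots,f_m$ in turn, with a stepsize $\alpha_k$ in the $k$th cycle. The \emph{incremental Newton (IN) method} \cite{GOP15,GOPrate} rescales these steps with a running average of Hessians. Given $x_1^1\in\R^n$ and $H_0^1=\lambda I$, it computes, for $i=1,\dots,m$,
\begin{equation}\label{eq:IN}
H_i^k=H_{i-1}^k+\nabla^2f_i(x_i^k),\qquad
x_{i+1}^k=x_i^k-\alpha_k\,(H_i^k/k)^{-1}\nabla f_i(x_i^k),
\end{equation}
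and then sets $x_1^{k+1}=x_{m+1}^k$ and $H_0^{k+1}=H_m^k$. The choice in \cite{GOPrate} is $\lambda=1$. We allow any $\lambda\ge0$, since a larger value is the usual way to damp the first steps. Throughout the paper $\alpha_k=R/k$, so that each step is $-R(H_i^k)^{-1}\nabla f_i(x_i^k)$. We write $\dist_k=\|x_1^k-x^*\|$.

The IN method descends from the extended Kalman filter, which Bertsekas \cite{Ber96} and Moriyama, Yamashita and Fukushima \cite{MYF03} analyzed as an incremental Gauss--Newton method. G\"urb\"uzbalaban, Ozdaglar and Parrilo proved its global convergence for strongly convex components \cite{GOP15}, and compared its rate with that of IG \cite{GOPrate}. For IG, the stepsize $R/k$ gives $\dist_k=\bigO(1/k)$ if $R$ exceeds the reciprocal of the strong convexity constant. A smaller $R$ can reduce the exponent to nearly zero, as it does in stochastic approximation \cite{Chung54,NJLS09}. For IN, they bound $\limsup_k k\dist_k$ for every $R>1$, and in the norm defined by $\nabla^2f(x^*)$ their bound contains no condition number. They conclude that IN, unlike IG, needs no tuning.

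Later work has established similar asymptotic results for stochastic Newton methods \cite{BGP20,BG20}. Godichon-Baggioni and Tarrago \cite{GT23} give nonasymptotic bounds for regularized variants, and an example in which an unregularized one does not converge in quadratic mean. Na, Derezi\'nski and Mahoney \cite{NDM23} bound the transient phase of Hessian averaging when full gradients and a line search are available. Methods that store information on every component converge linearly or faster \cite{MER18,WSNS17}. Lower bounds with an explicit dependence on the condition number are known for first-order incremental methods \cite{CLY23,KCY25}. We are not aware of a corresponding lower bound for \eqref{eq:IN}.

This leaves open whether the advantage of IN appears after a reasonable number of cycles. Suppose that the component Hessians lie between $cI$ and $LI$ and are $M$-Lipschitz, and let $\kappa=L/c$. If $M$ is unrestricted, one can mislead IN by placing a spike of curvature at every iterate. With a given $M$, this stops working once consecutive iterates are closer than about $c/M$, which happens after polynomially many cycles. From then on IN sees the true curvature along its path, and one might expect the $1/k$ rate to set in.

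We show that this expectation is correct on the line and wrong in the plane. In dimension one, any $R>1$ and $\lambda\ge RL$ give $\dist_k\le C/k$ for all $k$, with $C$ polynomial in the parameters (Theorem~\ref{thm:one}). In dimension two, for any $\lambda$ and any $\kappa$ above a constant multiple of $R$, there is a problem on which $\dist_k$ decays no faster than $k^{-18R/\kappa}$ for exponentially many steps, although $M$ is polynomial in $\kappa$ and $\lambda/c$ (Theorem~\ref{thm:lower}). Up to a constant factor, this is the exponent of IG on the quadratic $\frac c2x^2$ when its stepsize is scaled to $L$ instead of $c$. An upper bound valid in every dimension, for polynomially large $\lambda$, shows that the order $R/\kappa$ is sharp (Theorem~\ref{thm:all}). Thus, for $n\ge2$, a $1/k$ bound whose constant is a polynomial of fixed degree requires $R=\Omega(\kappa)$. Finally, Example~\ref{ex:cycle} shows that Theorem~4.1 of \cite{GOPrate}, as stated in the version of October 2015, needs an additional hypothesis such as strong convexity of the components.

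Our upper bounds follow \cite{GOPrate} in treating a cycle as one full step with an error. For the lower bound we first prescribe the iterates and then build a function that produces them, as Cartis, Gould and Toint \cite{CGT10} and Bolte and Pauwels \cite{BP20} do for other methods. Looking for a trajectory invariant under a rotation and a scaling is an idea familiar from counterexamples to BFGS \cite{Dai02,Mas04}. The new difficulty here is that exponentially many iterates lie along a short curve, so the prescribed Hessians must be almost consistent with the prescribed gradients.

\paragraph{Notation.} We use the Euclidean norm for vectors and the induced norms for matrices and higher derivatives. Constants hidden in $\bigO(\cdot)$ are absolute. We identify $\R^2$ with $\mathbb C$ and write $e_1=(1,0)$, $e_2=(0,1)$. The matrix $J$ is the rotation by $\pi/2$, $U_\varphi=e^{\varphi J}$ is the rotation by $\varphi$, and $[J,X]=JX-XJ$.

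\section{Preliminaries}

Except in Example~\ref{ex:cycle}, we work with the following class.

\begin{assumption}\label{ass:class}
Each $f_i$ is twice continuously differentiable, satisfies $cI\preceq\nabla^2f_i\preceq LI$ on $\R^n$ with $c>0$, and has an $M$-Lipschitz Hessian. Moreover, $\dist_1\le D$ and $\|\nabla f_i(x^*)\|\le cD$ for all $i$.
\end{assumption}

Replacing $f_i(x)$ by $f_i(x^*+Dx)/(cD^2)$ and $\lambda$ by $\lambda/c$ only translates and rescales the iterates. The behavior of IN therefore depends on $m$, $R$ and the three ratios
\[
\kappa=L/c,\qquad \ell=\lambda/c,\qquad \nu=MD/c .
\]
For given values of these parameters, let $C_n\in[0,\infty]$ be the smallest number such that
\[
\dist_k\le C_nD/k\qquad\text{for all }k\ge1
\]
on every problem in $\R^n$ that satisfies Assumption~\ref{ass:class}.

The first lemma compares a cycle with a full step. We abbreviate $x^k=x_1^k$ and $H_k=H_m^k$. When $c=1$, the eigenvalues of all matrices $H_i^k$ in cycle $k$ lie between
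\[
\hl_k=\lambda+m(k-1)\qquad\text{and}\qquad \hu_k=\lambda+\kappa mk .
\]

\begin{lemma}\label{lem:cycle}
Let Assumption~\ref{ass:class} hold with $c=D=1$. Let $R\ge1$, $\hl_k\ge Rm\kappa$ and $G_k=1+\kappa\dist_k$. Then $\|x_i^k-x^k\|\le2RmG_k/\hl_k$ for $1\le i\le m+1$, and
\begin{equation}\label{eq:cycle}
x^{k+1}=x^k-RH_k^{-1}\nabla f(x^k)+e^k,\qquad \|e^k\|\le3R^2m^2\kappa\,G_k/\hl_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma=R/\hl_k$ and $d_i=\|x_i^k-x^k\|$. Since $\|\nabla f_i(x^k)\|\le G_k$, we have $d_{i+1}\le d_i+\gamma(G_k+\kappa d_i)$. As $\gamma\kappa m\le1$, this gives $d_i\le(e^{\gamma\kappa m}-1)G_k/\kappa\le2\gamma mG_k$. Next,
\[
e^k=-R\sum_{i=1}^m\Big[(H_i^k)^{-1}\big(\nabla f_i(x_i^k)-\nabla f_i(x^k)\big)+\big((H_i^k)^{-1}-H_k^{-1}\big)\nabla f_i(x^k)\Big].
\]
The first terms contribute at most $2\gamma^2m^2\kappa G_k$. The second terms contribute at most $Rm^2\kappa G_k/\hl_k^2$, because $\|H_k-H_i^k\|\le m\kappa$.
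\end{proof}

The second lemma lets us add curvature along a curve without changing the gradient there and almost without losing convexity. For $0<\eta\le1$, let $\chi(s)=\eta\sqrt{\eta^2+s^2}-\eta^2$. Then $\chi(0)=\chi'(0)=0$, $\chi''(0)=1$, and
\begin{equation}\label{eq:chi}
0\le\chi(s)\le\eta|s|,\qquad|\chi'|\le\eta,\qquad0<\chi''\le1,\qquad|\chi'''|\le3/\eta .
\end{equation}

\begin{lemma}\label{lem:crease}
Let $w$ and $\phi$ be $C^\infty$ near a point $x$. Suppose that, for some $K\ge1$, $\rho>0$ and $\mu\ge0$,
\[
\|\nabla^jw(x)\|\le\mu K\rho^{2-j},\qquad\|\nabla^j\phi(x)\|\le K\rho^{-j},\qquad j=0,1,2,3.
\]
Then $\psi=w\,\chi(\phi)$ satisfies, at $x$,
\[
\nabla^2\psi=w\,\chi''(\phi)\,\nabla\phi\nabla\phi^T+\bigO(\mu K^2\eta),\qquad
\|\nabla^3\psi\|=\bigO\big(\mu K^4/(\eta\rho)\big).
\]
If $\phi(x)=0$, then $\nabla\psi(x)=0$ and $\nabla^2\psi(x)=w\nabla\phi\nabla\phi^T$ exactly.
\end{lemma}

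\begin{proof}
The remaining terms of $\nabla^2\psi$ are
\[
\chi(\phi)\nabla^2w+\chi'(\phi)\big(\nabla w\nabla\phi^T+\nabla\phi\nabla w^T+w\nabla^2\phi\big).
\]
They are $\bigO(\mu K^2\eta)$ by \eqref{eq:chi}, and they vanish where $\phi=0$, as does $\nabla\psi$. Each term of $\nabla^3\psi$ is a product of one derivative of $w$, one derivative of $\chi$ and at most three derivatives of $\phi$. The orders of the derivatives of $w$ and $\phi$ sum to three, so \eqref{eq:chi} gives the second bound.
\end{proof}

\section{Convergence rate analysis for IN}

In this section $R>1$, and we set
\[
\Lambda=2+m+\kappa+R+\frac1{R-1}+\ell+\nu .
\]
The letter $\Pi$ stands for a positive quantity bounded by $\Lambda^p$, with $p$ an absolute constant. Its value may change from one occurrence to the next. In both proofs we normalize $c=D=1$.

\subsection{Rate in dimension one}

In continuous time, the scalar IN method reads $\dot x=-Rf'(x)/H$, $\dot H=f''(x)$. Along its solutions, $H^Rf'(x)$ is constant. Curvature that enlarges $H$, and thereby shortens later steps, also reduces the gradient. The next theorem uses a discrete form of this identity.

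\begin{theorem}\label{thm:one}
There is an absolute constant $p$ such that $C_1\le\Lambda^p$ whenever $R>1$ and $\lambda\ge RL$.
\end{theorem}

\begin{proof}
An inner step maps the error $u=x_i^k-x^*$ to $(1-\gamma a)u-\gamma f_i'(x^*)$, where $a\in[1,\kappa]$ and $\gamma=R/H_i^k\le1/\kappa$. Since $|f_i'(x^*)|\le1$, the interval $|u|\le1$ is invariant. Hence $\dist_k\le1$ for all $k$.

Let $k\ge k_0=\lceil R\kappa\rceil+1$, so that Lemma~\ref{lem:cycle} applies. Then $|e^k|\le\Pi/k^2$, and all iterates of cycle $k$, including $x^{k+1}$, are within $\Pi/k$ of $x^k$. By the Lipschitz continuity of the $f_i''$, the function $f''$ differs from $H_k-H_{k-1}$ by at most $\Pi/k$ between $x^k$ and $x^{k+1}$. Put $g_k=f'(x^k)$ and $y_k=(H_k-H_{k-1})/H_k$. The mean value theorem and \eqref{eq:cycle} give
\[
g_{k+1}=(1-Ry_k)\,g_k+\bigO(\Pi/k^2).
\]
We have $0\le y_k\le m\kappa/\hl_k\le1/R$. With $s=\min\{R,2\}$, Bernoulli's inequality yields $0\le1-Ry_k\le(1-y_k)^s=(H_{k-1}/H_k)^s$. Since $k\le H_k\le\Pi k$,
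\[
(H_k)^s|g_{k+1}|\le(H_{k-1})^s|g_k|+\Pi k^{s-2}.
\]
Summing from $k_0$, and using $s>1$ and $1/(s-1)\le\Pi$, we get $(H_k)^s|g_{k+1}|\le\Pi k^{s-1}$. Therefore $\dist_{k+1}\le|g_{k+1}|\le\Pi/k$. For $k\le k_0$ we have $\dist_k\le1\le k_0/k$.
\end{proof}

The choice of $R$ and $\lambda$ in Theorem~\ref{thm:one} requires no knowledge of $c$.

\subsection{Rate in arbitrary dimension}

For general $n$, we first use only that the steps are descent steps, and we exploit the Hessians once the iterates are close to $x^*$.

\begin{theorem}\label{thm:all}
There is an absolute constant $p$ such that $C_n\le\Lambda^{p(1+\kappa/R)}$ for every $n$, whenever $R>1$ and $\lambda\ge R^2m\kappa^2L$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:cycle} applies to every cycle. Let $u(x)=\sqrt{2(f(x)-f(x^*))/m}$ and $u_k=u(x^k)$. The function $u$ is $\sqrt\kappa$-Lipschitz, and $\dist_k\le u_k$. With $g=\nabla f(x^k)$, the condition $\hl_k\ge Rm\kappa$ and the inequality $\|g\|^2\ge2m(f(x^k)-f(x^*))$ give
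\[
f(x^k-RH_k^{-1}g)\le f(x^k)-\tfrac R2\,g^TH_k^{-1}g\le f(x^k)-\frac{Rm}{\hu_k}\big(f(x^k)-f(x^*)\big).
\]
Put $\sigma=\min\{R/(2\kappa),1/2\}$ and $k_1=\lambda/(m\kappa)$. By \eqref{eq:cycle},
\[
u_{k+1}\le\Big(1-\frac{\sigma}{k+k_1}+\varepsilon_k\Big)u_k+\varepsilon_k,\qquad
\varepsilon_k=3R^2m^2\kappa^{5/2}/\hl_k^2 .
\]
The condition on $\lambda$ gives $\sum_k\varepsilon_k\le6R^2m\kappa^{5/2}/\lambda\le6$. Hence the product of the factors in parentheses over $j\le i<k$ is at most $\Pi(j/k)^\sigma$. Since also $\varepsilon_j\le\Pi/j^2$, unrolling the recursion yields
\begin{equation}\label{eq:slowupper}
\dist_k\le u_k\le\Pi k^{-\sigma}.
\end{equation}

By Lemma~\ref{lem:cycle}, the bound $\Pi k^{-\sigma}$ also holds for the inner iterates. With $H_*=\nabla^2f(x^*)$, the Lipschitz continuity of the Hessians now gives
\[
H_k/k=H_*+\bigO(\Pi k^{-\sigma}),\qquad\nabla f(x^k)=\big(H_*+\bigO(\Pi k^{-\sigma})\big)(x^k-x^*).
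\]
We have $H_k/k\succeq I$, so \eqref{eq:cycle} implies, for $k\ge R$,
\[
\dist_{k+1}\le\Big(1-\frac Rk+\frac{\Pi}{k^{1+\sigma}}\Big)\dist_k+\frac\Pi{k^2}.
\]
There is $k_2\le\Pi^{1/\sigma}$ such that the factor in parentheses is at most $1-(R+1)/(2k)$ for $k\ge k_2$. We finish with the induction behind Chung's lemma \cite{Chung54}. If $C(R-1)/2$ exceeds the last $\Pi$, then $\dist_k\le C/k$ implies $\dist_{k+1}\le C(1/k-1/k^2)\le C/(k+1)$ for $k\ge k_2$. By \eqref{eq:slowupper}, a constant $C=\Pi k_2$ also covers $k\le k_2$. Finally, $1/\sigma\le2(1+\kappa/R)$.
\end{proof}

\section{Lower bounds}

The estimate \eqref{eq:slowupper} makes no use of the fact that $H_k$ consists of true Hessians, and in dimension one Theorem~\ref{thm:one} improves on it greatly. Our main result shows that in dimension two its exponent can be improved by at most a constant factor.

\begin{theorem}\label{thm:lower}
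There are absolute constants $\kappa_0\ge360$ and $p\ge1$ with the following property. Let $n\ge2$, $m\ge1$, $R\ge1$, $\lambda\ge0$ and $\kappa\ge\kappa_0R$, and put
\[
\theta=\frac{6(2R+1)}{\kappa}\le\frac{18R}\kappa,\qquad\nu_0=(\kappa+\ell)^p .
\]
For every $\nu\ge\nu_0$, there are $C^\infty$ components and an initial point that satisfy Assumption~\ref{ass:class}, with $\dist_1=D$, such that IN with stepsize $R/k$ has
\[
\dist_k\ge\frac D2\,(mk)^{-\theta}\qquad\text{whenever}\quad mk\le(\nu/\nu_0)^{1/\theta}.
\]
The components are identical, so the bound holds for any order of visiting them, deterministic or random.
\end{theorem}

\begin{corollary}\label{cor:lower}
Under the conditions of Theorem~\ref{thm:lower}, the following statements hold.
\begin{itemize}
\item[$(i)$] For $\nu=3\nu_0$, there is a problem on which all iterates of the first $e^{\kappa/(18R)}$ inner steps are at distance at least $D/6$ from $x^*$.
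\item[$(ii)$] If $\nu\ge(m\nu_0)^2$, then $C_n\ge\nu^{\kappa/(40R)}$.
\end{itemize}
\end{corollary}

\begin{proof}
For identical components, the sequence of inner iterates does not depend on $m$. So we may take $m=1$ in part $(i)$, and Theorem~\ref{thm:lower} gives $\dist_k\ge D/(2e)$ for $k\le e^{1/\theta}$.

For part $(ii)$, let $X=(\nu/\nu_0)^{1/\theta}$ and $k=\lfloor X/m\rfloor\ge X/(2m)$. Since $\nu/\nu_0\ge\max\{4m,\sqrt\nu\}$,
\[
C_n\ge\frac{X^{1-\theta}}{4m}\ge(\nu/\nu_0)^{1/\theta-2}\ge\nu^{\kappa/(36R)-1}\ge\nu^{\kappa/(40R)}.\qedhere
\]
\end{proof}

\begin{remark}
Fix $R>1$, $\kappa\ge\kappa_0R$, $m$ and $\lambda\ge R^2m\kappa^2L$, so that all three theorems apply. As $\nu\to\infty$, the ratio $\log C_n/\log\nu$ is bounded by an absolute constant when $n=1$. For every $n\ge2$, it eventually lies between two absolute constant multiples of $\kappa/R$.
\end{remark}

In the rest of this section and in Appendix~\ref{app:orbit}, we normalize $c=1/2$ and $D=1$, and put $T=\kappa/6$. Thus $L=3T$ and $\theta=(2R+1)/T$. We take $\kappa_0$ large, which makes $\theta$ as small as needed. From now on, $\Pi$ stands for a positive quantity bounded by an absolute power of $\kappa+\ell$.

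\subsection{A spiral in continuous time}

We look for a trajectory along which the gradient at $x$ equals $x$, as it does for $\frac12\|x\|^2$. The Hessian must then have eigenvalue one in the direction of motion, but it may be large in the normal direction. Define
\[
\omega=\sqrt{\frac{\theta(R-\theta)}{2R+1}},\qquad\beta=\frac\theta\omega,\qquad\zeta=(-\theta,\omega),\qquad v=\frac{(1,\beta)}{\sqrt{1+\beta^2}} .
\]
Then $\sqrt\theta/2\le\omega\le\sqrt\theta$, and $v$ is a unit vector orthogonal to $\zeta$. Let
\[
S=\frac R\theta\,e_1e_1^T+\frac{R+1}\theta\,vv^T,\qquad A=I+(T-2)\,vv^T .
\]

\begin{lemma}\label{lem:spiral}
We have $S\zeta=-Re_1$, \ $S+\omega[J,S]=A$, \ and \ $I\preceq S\preceq TI$.
\end{lemma}

\begin{proof}
The first identity follows from $v^T\zeta=0$. The matrix $A'=S+\omega[J,S]$ is symmetric, and its trace is $(2R+1)/\theta=T$. To show that $A'=A$, it is therefore enough to check that $A'\zeta=\zeta$. Since $J\zeta=-\omega(1,\beta)$,
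\[
A'\zeta=-Re_1-R\omega e_2+\frac{\omega^2}\theta\big(2R+1,\ (R+1)\beta\big)
=\big(-R+(R-\theta),\ -R\omega+(R+1)\omega\big)=\zeta .
\]
If $u$ is a unit eigenvector of $S$, then $u^T[J,S]u=0$, so its eigenvalue is $u^TAu\in[1,T]$.
\end{proof}

The lemma says that the spiral $x(t)=e^{\zeta\log t}$ and the matrix $H(t)=t\,U_\varphi SU_\varphi^T$, with $\varphi=\omega\log t$, solve
\[
\dot x=-RH^{-1}x,\qquad\dot H=U_\varphi AU_\varphi^T .
\]
This is IN in continuous time, for a function whose gradient on the spiral is $x$ and whose curvature across the spiral is $T-1$. The stiff eigenvector of $H$ lags behind the normal to the spiral. It tilts the step by just the amount needed to keep the iterate on the spiral, where $\|x(t)\|=t^{-\theta}$.

The next lemma gives an exact discrete trajectory that starts from the matrix $\lambda I$ and joins such a spiral after polynomially many steps. Its proof is in Appendix~\ref{app:orbit}.

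\begin{lemma}\label{lem:orbit}
There are points $y_t=r_te^{i\varphi_t}$, $t\ge1$, with $y_1=e_1$, symmetric matrices $W_t$, $t\ge0$, with $W_0=\lambda I$, an integer $2\le t_*\le\Pi$ and a number $1\le Q\le\Pi$ with the following properties, where $A_t=W_t-W_{t-1}$.
\begin{itemize}
\item[$(i)$] $y_{t+1}=y_t-RW_t^{-1}y_t$ for all $t\ge1$.
\item[$(ii)$] $\frac34I\preceq A_t\preceq\frac52TI$ for all $t\ge1$.
\item[$(iii)$] $r_t\ge\frac12t^{-\theta}$ and $r_t-r_{t+1}\ge r_t/(Qt)$ for all $t\ge1$.
\item[$(iv)$] For $t\ge t_*$, the point $y_t$ lies on the spiral $\Gamma=\{y_{t_*}e^{\zeta s}:s\in\R\}$, and
\[
\|A_t-U_{\varphi_t}AU_{\varphi_t}^T\|\le\min\{1/4,\ \Pi/t\}.
\]
\end{itemize}
\end{lemma}

The factor $1/t$ in part $(iv)$ is what keeps $M$ small. Consecutive iterates are at relative distance of order $1/t$, so a Hessian mismatch of that order can be corrected with bounded third derivatives.

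\subsection{Proof of Theorem \ref{thm:lower}}

It suffices to treat $n=2$. For larger $n$, we add $\frac12\|x'\|^2$ in the remaining coordinates $x'$ and start them at zero. Fix an integer $N\ge t_*$. We construct a $C^\infty$ function $F$, minimized at the origin, such that
\begin{equation}\label{eq:goal}
\tfrac12I\preceq\nabla^2F\preceq3TI,\qquad\|\nabla^3F\|\le\Pi N^\theta,\qquad
\nabla F(y_t)=y_t,\quad\nabla^2F(y_t)=A_t\quad(t\le N).
\end{equation}
The parameter $\eta$ of $\chi$ is chosen in Step 3, and the quantities $\Pi$ in Steps 1 and 2 do not depend on it.

\medskip\noindent
\emph{Step 1: (A crease along the spiral.)} In polar coordinates $x=re^{i\varphi}$, the quantity $\varphi+\beta^{-1}\log r$ is constant modulo $2\pi$ on $\Gamma$. Denote its value by $\varphi_0$. Let $\xi$ be a $C^\infty$ function with values in $[0,1]$ that equals one on $[r_N,r_{t_*}]$ and is supported in $[r_N/2,\ (r_{t_*}+r_{t_*-1})/2]$. By Lemma~\ref{lem:orbit}$(iii)$, we can arrange that $|\xi^{(j)}(r)|\le\Pi r^{-j}$ for $j\le3$. Define
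\[
\phi(x)=\sin\big(\varphi+\beta^{-1}\log r-\varphi_0\big),\qquad
w(x)=(T-2)\frac{\beta^2r^2}{1+\beta^2}\,\xi(r),\qquad\psi_0=w\,\chi(\phi).
\]
Differentiating $\phi$ gives
\begin{equation}\label{eq:principal}
w\,\nabla\phi\nabla\phi^T=(T-2)\,\xi(r)\,(1-\phi^2)\;U_\varphi vv^TU_\varphi^T .
\end{equation}
Lemma~\ref{lem:crease} applies with $\rho=r$, $\mu=1$ and $K=\Pi$. Hence $\nabla^2\psi_0$ is within $\Pi\eta$ of a matrix between $0$ and $(T-2)I$, and $\|\nabla^3\psi_0\|\le\Pi/(\eta r_N)$.

Let $F_0=\frac12\|x\|^2+\psi_0$. If $t<t_*$, then $\psi_0$ vanishes near $y_t$. If $t_*\le t\le N$, then $\phi(y_t)=0$ and $\xi(r_t)=1$. In both cases $\nabla F_0(y_t)=y_t$. By \eqref{eq:principal}, the Hessian $\nabla^2F_0(y_t)$ equals $I$ in the first case and $U_{\varphi_t}AU_{\varphi_t}^T$ in the second.

\medskip\noindent
\emph{Step 2: (Correcting the Hessians.)} For $t\le N$, take a spectral decomposition
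\[
A_t-\nabla^2F_0(y_t)=\sum_{j=1}^2\mu_{t,j}\,u_{t,j}u_{t,j}^T .
\]
Lemma~\ref{lem:orbit}$(ii)$, $(iv)$ and the bound $t_*\le\Pi$ give $|\mu_{t,j}|\le\Pi/t$ for all $t$, and $|\mu_{t,j}|\le1/4$ for $t\ge t_*$. Let $B_t$ be the closed disc with center $y_t$ and radius $\rho_t=r_t/(4Qt)$. We have $r_t-r_{t+1}\ge4\rho_t$ and $\rho_{t+1}\le\rho_t$. So these discs are disjoint and miss the origin, and those with $t<t_*$ miss the support of $\psi_0$.

Fix a $C^\infty$ function $\xi_0:\R^2\to[0,1]$, supported in the unit disc, with $\xi_0(0)=1$. Set
\[
\psi_t(x)=\sum_{j=1}^2\mu_{t,j}\,\rho_t^2\,\xi_0\Big(\frac{x-y_t}{\rho_t}\Big)\,\chi\Big(\frac{u_{t,j}^T(x-y_t)}{\rho_t}\Big),\qquad
F=F_0+\sum_{t=1}^N\psi_t .
\]
On $B_t$, Lemma~\ref{lem:crease} applies to each summand of $\psi_t$ with $\rho=\rho_t$, $\mu=|\mu_{t,j}|$ and an absolute $K$. It shows that $\nabla F(y_t)=y_t$ and $\nabla^2F(y_t)=A_t$. It also shows that
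\begin{equation}\label{eq:bump}
\nabla^2\psi_t(x)=\sum_{j=1}^2s_j\,\mu_{t,j}\,u_{t,j}u_{t,j}^T+\bigO(\Pi\eta),\qquad
\|\nabla^3\psi_t(x)\|\le\frac{\Pi}{\eta\,t\rho_t}\le\frac\Pi{\eta\,r_N},
\end{equation}
where $s_1,s_2\in[0,1]$ depend on $x$.

\medskip\noindent
\emph{Step 3: (Global bounds.)} Every point lies in at most one disc. On $B_t$ with $t<t_*$, \eqref{eq:bump} shows that $\nabla^2F$ is within $\Pi\eta$ of a matrix whose eigenvalues lie between $1$ and the corresponding eigenvalues of $A_t$. These eigenvalues are in $[\frac34,\frac52T]$. At any other point, $\nabla^2F$ is within $\Pi\eta$ of the sum of $I$, a matrix between $0$ and $(T-2)I$, and a matrix of norm at most $1/4$. The eigenvalues of this sum are in $[\frac34,T]$.

Choose $\eta=1/\Pi$ so small that these errors are at most $1/4$. Then $\frac12I\preceq\nabla^2F\preceq3TI$ everywhere, and $\|\nabla^3F\|\le\Pi/r_N\le2\Pi N^\theta$. Near the origin $F=\frac12\|x\|^2$, so the origin is the minimizer. This proves \eqref{eq:goal}.

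\medskip\noindent
\emph{Step 4: (Running the method.)} Take $f_1=\dots=f_m=F$ and $x_1^1=y_1$. Then $x^*=0$ and $\nabla f_i(x^*)=0$. By \eqref{eq:goal}, Lemma~\ref{lem:orbit}$(i)$ and induction on $t=m(k-1)+i$, we have $x_i^k=y_t$ and $H_i^k=W_t$ for all $t\le N$. Hence $\dist_k\ge\frac12(mk)^{-\theta}$ whenever $mk\le N$.

Finally, take $N=\max\{t_*,\lfloor(\nu/\nu_0)^{1/\theta}\rfloor\}$. Then $N^\theta\le t_*\nu/\nu_0$, so $\|\nabla^3F\|\le\Pi\nu/\nu_0$. If the exponent $p$ in $\nu_0$ is large enough, this is at most $\nu/2=M$. \qed

\subsection{Components that are not strongly convex}

Theorem~4.1 of \cite{GOPrate} is stated for convex, twice continuously differentiable components with a strongly convex sum, and for bounded iterates. Its proof relies on the global convergence result of \cite{GOP15}, which concerns strongly convex components. Under the weaker hypotheses, the slow phase can last forever.

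\begin{example}\label{ex:cycle}
Let $\varsigma:\R\to[0,1]$ be $C^\infty$, with $\varsigma(x)=0$ for $x\le-1/4$ and $\varsigma(x)+\varsigma(-x)=1$ for all $x$. Define
\[
f_1'(x)=-1+\int_{-\infty}^x\varsigma(s)\,ds,\qquad f_2(x)=f_1(-x).
\]
Both components are convex, and $f_1+f_2$ equals $x^2/2$ up to a constant. Take $\lambda=1$, any $R\ge1$ and any $x_1^1\in[-3/4,-1/4]$. At this point $f_1'=-1$ and $f_1''=0$, so $H_1^1=1$ and $x_2^1=x_1^1+R\ge1/4$. There $f_2'=1$ and $f_2''=0$, so $H_2^1=1$ and $x_1^2=x_1^1$. Every cycle repeats the first one. The iterates are bounded, and $\dist_k\ge1/4$ for all $k$.
\end{example}

\section{Conclusion}

We studied IN with stepsize $R/k$ on strongly convex components with Lipschitz gradients and Hessians. In dimension one, with $\lambda\ge RL$, the $1/k$ rate holds with a polynomial constant for every $R>1$. From dimension two on, when $\kappa/R$ is large, a smooth problem can hold the method to the rate $k^{-\Theta(R/\kappa)}$ for exponentially many steps. The slowdown is caused by the lag of the averaged Hessian along a curved path. It occurs with identical components, and so it cannot be removed by reordering them. For polynomially large $\lambda$, choosing $R\ge\kappa$ restores a polynomial bound.

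We have not optimized the absolute constants or the degrees of the polynomials. Our lower bound concerns the stepsizes $R/k$ and uniform Hessian averaging. We do not know whether an irregular stepsize sequence, chosen without knowledge of $c$, can give a $1/k$ bound with a polynomial constant in all dimensions.

\appendix
\section{Proof of Lemma \ref{lem:orbit}}\label{app:orbit}

We prescribe the accumulated Hessian in the frame that rotates with the iterate:
\[
W_t=U_{\varphi_t}S_tU_{\varphi_t}^T,\qquad S_t=tS+E_t\qquad(t\ge1).
\]
The symmetric matrices $E_t$ are specified below, and they will satisfy $S_t\succeq2RI$. We define $y_{t+1}$ by $(i)$. In complex notation,
\[
y_{t+1}=y_t(1+z_t),\qquad z_t=(-a_t,b_t):=-RS_t^{-1}e_1,\qquad|z_t|\le\tfrac12 .
\]
Let $\delta_t=\varphi_{t+1}-\varphi_t=\arctan\big(b_t/(1-a_t)\big)$. Both $\delta_t-b_t$ and $\delta_t^2$ are $\bigO(|b_t||z_t|)$. Write $\hat A_t=U_{\varphi_t}^TA_tU_{\varphi_t}$, so that $\hat A_{t+1}=S_{t+1}-U_{\delta_t}^TS_tU_{\delta_t}$. We expand the rotation and use that it commutes with multiples of $I$. For any scalar $s$, this gives
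\begin{equation}\label{eq:frame}
\hat A_{t+1}=S+(E_{t+1}-E_t)+b_t[J,S_t]+\bigO\big(|b_t|\,|z_t|\,\|S_t-sI\|\big).
\end{equation}

\medskip\noindent
\emph{Step 1: (The initial phase.)} Let $t_1=\lceil C R\rceil$, where $C$ is a large absolute constant. Let $t_0\ge t_1$ be an integer to be fixed in Step 2. For $1\le t\le t_0$, set
\[
E_t=\big(\lambda+T\min\{t,t_1\}\big)I .
\]
Then $S_t\succeq T\min\{t,t_1\}I\succeq2RI$, and $|z_t|\le R/(T\min\{t,t_1\})$. By Lemma~\ref{lem:spiral}, $-R(tS)^{-1}e_1=\zeta/t$. Since $S_t\succeq tS$, and since $S_t$ and $tS$ have the same off-diagonal entry, we obtain
\begin{equation}\label{eq:ab}
a_t\le\frac\theta t,\qquad b_t=\vartheta_t\,\frac\omega t,\qquad\vartheta_t=\frac{\det(tS)}{\det S_t}\in(0,1).
\end{equation}
Hence $b_t[J,S_t]=\vartheta_t(A-S)$. Apply \eqref{eq:frame} with $sI=E_t$ and $\|tS\|\le tT$. For $1\le t<t_0$,
\[
\hat A_{t+1}=(1-\vartheta_t)S+\vartheta_tA+(E_{t+1}-E_t)+\bigO\big(R/\min\{t,t_1\}\big).
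\]
The convex combination of $S$ and $A$ lies between $I$ and $TI$. If $t<t_1$, then $E_{t+1}-E_t=TI$, and the error is $\bigO(R)$, which is at most $T/4$ for large $\kappa_0$. If $t\ge t_1$, then $E_{t+1}=E_t$, and the error is at most $1/4$ for large $C$. Also $\hat A_1=S+TI$. This proves $(ii)$ for $t\le t_0$.

\medskip\noindent
\emph{Step 2: (Joining the spiral.)} For $h\in[0,1]$, define the vectors
\[
p(h)=\frac{e^{\zeta h}-1}h,\qquad q(h)=\frac{S(\zeta-p(h))}h,
\]
extended analytically to $h=0$. Powell's symmetric secant formula \cite{Pow70},
\[
E(h)=\frac{qp^T+pq^T}{\|p\|^2}-\frac{(p^Tq)\,pp^T}{\|p\|^4},
\]
gives a symmetric matrix with $E(h)p(h)=q(h)$. For small $\theta$ we have $\|p(h)\|\ge|\zeta|/2\ge\sqrt\theta/4$. So $E$ and its derivative are bounded by $\Pi$ on $[0,1]$. By construction,
\begin{equation}\label{eq:secant}
\big(h^{-1}S+E(h)\big)(e^{\zeta h}-1)=Sp(h)+hq(h)=S\zeta=-Re_1 .
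\end{equation}
For $t\ge t_0$, set
\[
E_t=(1-\tau_t)E_{t_0}+\tau_tE(1/t),\qquad\tau_t=\min\{1,\ t/t_0-1\}.
\]
Then $\|E_t\|\le\Pi$ and $\|E_{t+1}-E_t\|\le\Pi/t$. Here and until $t_0$ is fixed, the quantities $\Pi$ do not depend on $t_0$.

If $t_0$ exceeds a suitable $\Pi$, then $S_t\succeq\frac t2I\succeq2RI$ for $t\ge t_0$. Comparing $S_t^{-1}$ with $(tS)^{-1}$ gives
\begin{equation}\label{eq:z}
z_t=\zeta/t+\bigO(\Pi/t^2)\qquad(t\ge t_0).
\end{equation}
Substituting this into \eqref{eq:frame} and using Lemma~\ref{lem:spiral}, we find
\begin{equation}\label{eq:Ahat}
\hat A_{t+1}=S+\omega[J,S]+\bigO(\Pi/t)=A+\bigO(\Pi/t)\qquad(t\ge t_0).
\end{equation}
We now fix $t_0\le\Pi$ so large that the error in \eqref{eq:Ahat} is at most $1/4$, and the norms of the errors in \eqref{eq:z} sum to at most $1/10$ over $t\ge t_0$. This proves $(ii)$ for $t>t_0$.

Let $t_*=2t_0$. For $t\ge t_*$ we have $E_t=E(1/t)$, so \eqref{eq:secant} gives $1+z_t=e^{\zeta/t}$. Thus $y_t\in\Gamma$ for all $t\ge t_*$. Together with \eqref{eq:Ahat}, this proves $(iv)$.

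\medskip\noindent
\emph{Step 3: (The radii.)} We have $r_{t+1}\ge(1-a_t)r_t$. For $j\ge2$, Bernoulli's inequality gives $1-\theta/j\ge(1-1/j)^\theta$. By \eqref{eq:ab}, \eqref{eq:z} and the choice of $t_0$,
\[
r_t\ge\frac45\prod_{j=1}^{t-1}\Big(1-\frac\theta j\Big)\ge\frac45(1-\theta)\,t^{-\theta}\ge\frac12t^{-\theta}.
\]
Finally, $2RI\preceq S_t\preceq\Pi tI$ for all $t\ge1$. Therefore
\[
r_{t+1}\le\|I-RS_t^{-1}\|\,r_t\le\Big(1-\frac1{Qt}\Big)r_t
\]
for some $1\le Q\le\Pi$. This proves $(iii)$. \qed

\end{document}
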